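\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Pre}{\mathsf{Disc}^{\mathsf{pre|A}}_f}
\newcommand{\Post}{\mathsf{Disc}^{\mathsf{post}}_f}
\newcommand{\Dpre}{D_{\min}^{\mathsf{pre|A}}}
\newcommand{\Dpost}{D_{\min}^{\mathsf{post}}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Pre-Processing versus Post-Processing for Fairness:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the result of Khodadadian, Ghassami and Kiyavash that randomizing the input of a fixed classifier outperforms randomizing its output. We give short proofs of their criterion for replacing every post-processor by a pre-processor, and of the existence of a pre-processor that is both more accurate and less discriminatory than the most accurate post-processor. One identity for the error probability, used twice, takes the place of the plane geometry in the original argument. The original formal statement also asserts that the \emph{most accurate} pre-processor has this property. That assertion is false: we give an example with three feature values in which it fails for every $f$-divergence.
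\end{abstract}

\section{Introduction}

A classifier that has already been trained may turn out to have different error rates on different demographic groups. If retraining is not possible, one can still place a randomized module in front of it (a \emph{pre-processor}) or behind it (a \emph{post-processor}). It is natural to ask which placement gives the better combination of accuracy and fairness.

In \cite{kgk}, Khodadadian, Ghassami and Kiyavash answered this question in favor of pre-processing.\footnote{All numbering and all comments on \cite{kgk} refer to its arXiv version.} Their main result has two parts. Proposition~3 of \cite{kgk} determines when every post-processor can be replaced by a pre-processor. Proposition~4 is announced as a condition under which some pre-processor beats the most accurate post-processor in both distortion and discrimination. Its proof takes place in the detection--false alarm plane. It describes the region reachable by post-processing, computes the gradient of the distortion, and compares the slope of a level line with the slopes of two edges of the region. It then constructs a channel and makes a further slope comparison. We know of no other proof.

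Post-processing for equalized odds, and the polygon of rates that it reaches, are due to Hardt, Price and Srebro \cite{hardt}. In \cite{woodworth}, it was shown that post-processing can be far from optimal, and in \cite{tang} that it does no better than optimizing over fair randomized predictors that use all the features. In \cite{wang}, the fairness--accuracy frontier of all randomized predictors was characterized through Blackwell's comparison of experiments. Alternatives that improve on a given classifier in both utility and disparity are studied in \cite{laufer}.

Our argument keeps two ideas from \cite{kgk}: mixing two extreme inputs, and changing the treatment of a single feature value in a single group. The identity that replaces the geometry is the textbook one behind the optimality of the Bayes classifier \cite[Chapter~2]{dgl}. With these ingredients we do the following.
\begin{itemize}
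\item We describe pre-processors by a single interval constraint on the acceptance probability. The substitution criterion follows at once.
\item We prove the announced comparison from the signs of the coefficients of an affine function. No reachable region, gradient or slope is needed. The passage from closer rates to smaller divergence, which is asserted in \cite{kgk}, is proved here, including the case of infinite divergence.
\item We disprove the second inequality printed in \cite[Proposition~4]{kgk}, which claims more than the announcement. Thus we do not prove that proposition as printed. We prove its first inequality, and the version of the second that appears in \cite{kgk} just before the last step of the proof.
\end{itemize}
Section~\ref{sec:model} fixes the measures, and Section~\ref{sec:proc} describes the two kinds of processor. Section~\ref{sec:comp} contains the comparison, Section~\ref{sec:ex} the counterexample, and Section~\ref{sec:con} a summary. All proofs are in the appendices.

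\section{Model Description}\label{sec:model}

We use the model of \cite[Section~4]{kgk}. An individual has features $X$ in a finite set $\mathcal X$, a sensitive attribute $A\in\{0,1\}$ and a true outcome $Y\in\{0,1\}$. The minority group is $A=1$, and all four values of $(Y,A)$ have positive probability. A fixed channel $W$ maps $X$ to a binary prediction $\hat Y_O$. Write
\[
w(x)=W(1|x),\qquad m=\min_x w(x),\qquad M=\max_x w(x).
\]
Every prediction $\hat Y$ below is conditionally independent of $Y$ given $(X,A)$. It is therefore described by its \emph{rule} $h(x,a)=\Pr(\hat Y=1\mid X=x,A=a)$. We regard $w$ as the rule of $\hat Y_O$.

\subsection{Accuracy Measure}
The distortion of a rule is $L(h)=\Pr(\hat Y\ne Y)$. This is the distortion used in the proof of \cite[Proposition~4]{kgk}. Other costs are treated in Remark~\ref{rem:cost}.

\subsection{Discrimination Measure}
Fix a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, and for $p,q\in[0,1]$ let $\phi(p,q)=\mathrm D_f(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))$. We need only the following standard facts \cite{cs}: $\phi$ takes values in $[0,\infty]$, is jointly convex, vanishes when $p=q$, and is finite on $(0,1)^2$. The \emph{rates} and the \emph{discrimination} of a rule are
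\[
r_{ya}(h)=\sum_x P_{X|Y,A}(x|y,a)\,h(x,a),\qquad
\Delta(h)=\sum_y P_Y(y)\,\phi\big(r_{y0}(h),r_{y1}(h)\big).
\]
Thus $\Delta(h)$ is the conditional divergence $\mathrm D_f(P_{\hat Y|Y,A=0}\|P_{\hat Y|Y,A=1})$. Since the rates are linear in $h$, the function $\Delta$ is convex. It is finite on rules with values in $(0,1)$. It vanishes on rules that satisfy \emph{equalized odds}, meaning $r_{y0}=r_{y1}$ for both $y$, and in particular on constant rules.

\section{Describing Data Processors}\label{sec:proc}

\subsection{Pre-processor}
A pre-processor is a channel from $(X,A)$ to $\tilde X\in\mathcal X$, and the prediction is obtained by applying $W$ to $\tilde X$. We write $\Dpre$ for the least distortion of a pre-processor. For $D\ge\Dpre$, we write $\Pre(W,D)$ for the least discrimination of a pre-processor with distortion at most $D$.

\subsection{Post-processor}
A post-processor is a channel from $(\hat Y_O,A)$ to a new binary prediction. The quantities $\Dpost$ and $\Post(W,D)$ are defined in the same way.

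\subsection{Properties of Data Processing}
Both comparisons rest on the next two observations.

\begin{lem}\label{lem:basic}
(a) A rule is realized by a pre-processor if and only if all its values lie in $[m,M]$.

(b) Let $Z$ take finitely many values, and suppose that $\Pr(\hat Y=1\mid Z,Y)=g(Z)$. Then
\begin{equation}\label{eq:id}
\Pr(\hat Y\ne Y)=P_Y(1)-\sum_z g(z)\,s_Z(z),\qquad\text{where } s_Z(z)=P_{Z,Y}(z,1)-P_{Z,Y}(z,0).
\end{equation}
\end{lem}
The proof is in Appendix~\ref{app:basic}.

\section{Comparison of the Two Methods}\label{sec:comp}

As in the proof of \cite[Proposition~3]{kgk}, a pre-processor \emph{substitutes} for a post-processor if the two give the same $P_{\hat Y|Y,A}$, and hence the same distortion and discrimination.

\begin{prop}[{\cite[Proposition~3]{kgk}}]\label{prop:sub}
Every post-processor can be substituted by a pre-processor if and only if $m=0$ and $M=1$.
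\end{prop}
The proof is in Appendix~\ref{app:sub}.

The strict comparison does not require $m=0$ or $M=1$. It uses two other assumptions from \cite{kgk}.

\begin{defn}
The classifier $W$ is \emph{proper} if, for each $a$, both $P_{\hat Y_O,Y,A}(1,1,a)$ and $P_{\hat Y_O,Y,A}(0,0,a)$ exceed both $P_{\hat Y_O,Y,A}(1,0,a)$ and $P_{\hat Y_O,Y,A}(0,1,a)$. It \emph{favors the majority} if $r_{y0}(w)>r_{y1}(w)$ for $y=0,1$.
\end{defn}

\begin{prop}[{\cite[Proposition~4]{kgk}, corrected}]\label{prop:main}
Let $W$ be proper and favor the majority. Suppose that some pair $(x^*,a^*)$ of positive probability satisfies one of the following:
\begin{itemize}
\item[(i)] $a^*=1$, $\ w(x^*)<M$ and $P_{Y|X,A}(1|x^*,1)>P_{Y|X,A}(0|x^*,1)$;
\item[(ii)] $a^*=0$, $\ w(x^*)>m$ and $P_{Y|X,A}(1|x^*,0)<P_{Y|X,A}(0|x^*,0)$.
\end{itemize}
Then $\Dpre<\Dpost$. Moreover, provided $\Delta(w)>0$, there is $D\in[\Dpre,\Dpost)$ such that
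\begin{equation}\label{eq:main}
\Pre(W,D)<\Post(W,\Dpost).
\end{equation}
\end{prop}
The proof is in Appendix~\ref{app:main}.

In words, one pre-processor is more accurate than every post-processor and also less discriminatory than the most accurate one. Properness says that $\hat Y_O$ is already the Bayes decision given $(\hat Y_O,A)$, so the most accurate post-processor does nothing. Conditions (i) and (ii) provide a pair at which a small step toward the Bayes decision given $(X,A)$ is also a step toward the other group's rates.

\begin{rem}
The conditions $w(x^*)<M$ and $w(x^*)>m$ are written in \cite{kgk} as $x^*\ne\arg\max w$ and $x^*\ne\arg\min w$. The proviso $\Delta(w)>0$ is automatic for every divergence that separates distinct distributions, such as total variation or KL, because $W$ favors the majority. For other $f$ it is necessary, since the right side of \eqref{eq:main} equals $\Delta(w)$ by \eqref{eq:post} below.
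\end{rem}

\begin{rem}\label{rem:cost}
For a distortion function with $d(y,y)=0$, identity \eqref{eq:id} holds for $\mathbb E[d(Y,\hat Y)]$ with constant term $d(1,0)P_Y(1)$ and with $s_Z(z)=d(1,0)P_{Z,Y}(z,1)-d(0,1)P_{Z,Y}(z,0)$. Our proof uses properness and the posterior inequalities in (i) and (ii) only through the signs of $s_Z$. It therefore applies unchanged once these hypotheses are weighted by the costs. Some such adjustment is needed: if $d(1,0)=0<d(0,1)$, the post-processor that always outputs $0$ has zero distortion.
\end{rem}

\section{A Counterexample at Minimum Distortion}\label{sec:ex}

The printed statement of \cite[Proposition~4]{kgk} asserts \eqref{eq:main} at the endpoint $D=\Dpre$. The last step of its proof deduces this from \eqref{eq:main} by monotonicity in $D$. However, $\Pre(W,\cdot)$ is non-increasing, so lowering $D$ to $\Dpre$ may raise it. The step cannot be repaired.

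\begin{prop}\label{prop:ex}
There are a distribution $P_{A,X,Y}$ of full support with $|\mathcal X|=3$ and a classifier $W$ with $m=0$ and $M=1$, such that $W$ is proper and favors the majority, condition (i) holds, and for every $f$,
\[
\Pre(W,\Dpre)\ \ge\ 2\,\Post(W,\Dpost).
\]
For total variation, $\Pre(W,\Dpre)=3/20$ and $\Post(W,\Dpost)=3/40$.
\end{prop}
The example is given in Appendix~\ref{app:ex}. It also contradicts item~5 of \cite[Proposition~2]{kgk}, which states that $\Pre(W,\Dpre)\le\Delta(w)$.

Lemma~\ref{lem:basic} explains the failure. The most accurate pre-processors are exactly those whose rule equals $M$ where $s_{(X,A)}>0$ and equals $m$ where $s_{(X,A)}<0$. For proper $W$, the endpoint inequality holds if and only if one of these rules has smaller discrimination than $w$. But these rules retain nothing of $W$ except $m$ and $M$, and they take every available gain in accuracy, including gains that widen the gap between the groups.

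\section{Conclusion}\label{sec:con}
A pre-processor that sees the sensitive attribute can realize any acceptance probabilities between the extremes of the classifier. Together with the Bayes error identity and convexity, this gives both the substitution criterion and a simultaneous improvement on the most accurate post-processor. The gain in fairness need not survive when the pre-processor is pushed to its minimum distortion.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
(a) The rule of a pre-processor is $h(x,a)=\sum_{\tilde x}P_{\tilde X|X,A}(\tilde x|x,a)\,w(\tilde x)$, an average of values of $w$. Conversely, for each $(x,a)$ separately, randomizing between a minimizer and a maximizer of $w$ gives any value in $[m,M]$.

(b) Take expectations in $\one\{\hat Y\ne Y\}=Y-\hat Y(2Y-1)$. \qed

\section{Proof of Proposition~\ref{prop:sub}}\label{app:sub}
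If $[m,M]=[0,1]$, then by Lemma~\ref{lem:basic}(a) pre-processors realize every rule. Conversely, the post-processor that outputs $A$ has rates $0$ and $1$, whereas all rates of a pre-processor lie in $[m,M]$. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\textbf{Post-processing.} Apply \eqref{eq:id} with $Z=(\hat Y_O,A)$. Properness gives $s_Z(1,a)>0>s_Z(0,a)$ for both $a$. The unique most accurate post-processor is therefore $g(\hat y,a)=\hat y$, and
\begin{equation}\label{eq:post}
\Dpost=L(w),\qquad \Post(W,\Dpost)=\Delta(w).
\end{equation}

\noindent\textbf{Pre-processing.} Let $h$ agree with $w$ except at $(x^*,a^*)$, where we add $\varepsilon$ in case (i) and subtract $\varepsilon$ in case (ii). Choose $\varepsilon>0$ so small that $h$ has values in $[m,M]$ and $\varepsilon<r_{y0}(w)-r_{y1}(w)$ for both $y$. By Lemma~\ref{lem:basic}(a), and by \eqref{eq:id} with $Z=(X,A)$,
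\[
\Dpre\le L(h)=L(w)-\varepsilon\,|s_Z(x^*,a^*)|<L(w)=\Dpost.
\]
For each $y$, the rate of group $a^*$ moves by at most $\varepsilon$ toward the rate of the other group, which stays fixed. So the new pair of rates lies on a segment from the old pair to a point of the diagonal. As $\phi$ is convex, nonnegative and zero on the diagonal, $\Delta(h)\le\Delta(w)$.

\medskip\noindent\textbf{Strictness.} Let $h_t=(1-t)h+t(m+M)/2$, with $t\in(0,1)$ so small that $L(h_t)<L(w)$. Either of (i) and (ii) gives $m<M$, so $h_t$ has values in $(m,M)$. Hence a pre-processor realizes $h_t$, and $\Delta(h_t)<\infty$. Since $\Delta$ is convex and vanishes on constants, also $\Delta(h_t)\le(1-t)\Delta(w)$. Thus $\Delta(h_t)<\Delta(w)$ whenever $0<\Delta(w)\le\infty$. By \eqref{eq:post}, this proves \eqref{eq:main} with $D=L(h_t)$. \qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
Let $\mathcal X=\{0,\frac12,1\}$ and $w(x)=x$. Then $w=(b+u)/2$, where $b=\one\{x\ge\frac12\}$ and $u=\one\{x=1\}$. Let $(Y,A)$ be uniform. The table defines $P_{X|Y,A}$ and lists the resulting rates.
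\[
\begin{array}{c|ccc|ccc}
(y,a)&x=0&x=\frac12&x=1&r_{ya}(w)&r_{ya}(b)&r_{ya}(u)\\[2pt]\hline
(1,0)&0.1&0.4&0.5&0.70&0.9&0.5\\
(1,1)&0.3&0.2&0.5&0.60&0.7&0.5\\
(0,0)&0.7&0.2&0.1&0.20&0.3&0.1\\
(0,1)&0.8&0.1&0.1&0.15&0.2&0.1
\end{array}
\]
Given any value of $(Y,A)$, the classifier is correct with probability above $1/2$. So $P_{\hat Y_O,Y,A}(\hat y,y,a)$ is above $1/8$ when $\hat y=y$ and below $1/8$ otherwise, and $W$ is proper. It favors the majority because $0.70>0.60$ and $0.20>0.15$. Condition (i) holds at $x^*=\frac12$, where $P_{Y|X,A}(1|\frac12,1)=2/3$.

For $Z=(X,A)$, the values of $40\,s_Z(x,a)$ at $x=0,\frac12,1$ are $(-6,2,4)$ for $a=0$ and $(-5,1,4)$ for $a=1$. By Lemma~\ref{lem:basic}, every most accurate pre-processor has rule $b$, so $\Pre(W,\Dpre)=\Delta(b)$. The rule $u$ satisfies equalized odds. By \eqref{eq:post} and convexity,
\[
\Post(W,\Dpost)=\Delta(w)\le\tfrac12\Delta(b)+\tfrac12\Delta(u)=\tfrac12\,\Pre(W,\Dpre).
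\]
For total variation, $\phi(p,q)=|p-q|$, and the table gives $\Delta(w)=3/40$ and $\Delta(b)=3/20$. \qed

\end{document}
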